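# A Complete Criterion and Efficient Detection for Lossless Clusters in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering variables in a causal graph can destroy the identifiability of causal effects. The known conditions that prevent this are only sufficient, and the known search algorithms cover only special classes of clusters. We give a necessary and sufficient graphical criterion for a cluster to preserve identifiability whatever the surrounding graph. We then characterize the *lossless* clusters, which also preserve the causal model of the remaining variables. A graph with $n$ vertices may have exponentially many lossless clusters, but any restriction set contains at most $3n$ maximal ones. We find these in polynomial time and list all lossless clusters with polynomial delay. Both natural relaxations are intractable. Identification invariance in a single graph, for which we give an exact test, is coNP-complete. If the causal model need not be preserved, finding any invariant cluster with at least two vertices in a restriction set is NP-hard.

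## 1 Introduction

A large causal graph is easier to use when groups of variables are replaced by single vertices. If the result is acyclic, every causal effect that is identifiable in it is also identifiable in the original graph (Anand et al., 2023). The converse can fail, and clustering operations for which it holds are called *identification invariant*. This raises two questions: which clusters are invariant, and how can they be found?

Tikka et al. (2023) introduced transit clusters, gave sufficient conditions for their invariance and listed them with polynomial delay. Nykänen et al. (2026) gave three sufficient conditions, called plainness, c-coherence and c-isolation, for the larger class of coherent clusters. Tabell et al. (2026) noted the difficulty of detecting all coherent clusters. They defined a subclass, the conduits, which can be listed in $O(n^5m)$ time and then screened with the three conditions. Zeng et al. (2025) cluster heuristically with the aim of keeping d-separations. In the database literature, Sun et al. (2009) and Biton et al. (2009) studied clusterings of workflows that keep directed paths, and the former proved that optimally repairing an unsound cluster is NP-hard.

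These results leave both questions open. A cluster that fails the three conditions may still be invariant. For instance, none of the conditions applies when two members of the cluster have bidirected edges to the outside. Moreover, transit clusters and conduits are defined by their shape, and they can miss arbitrarily large invariant clusters.

We instead define a class by what clustering must preserve, and we determine that class exactly. We characterize the clusters that are invariant in every surrounding graph (Theorem 8) and those that also keep the causal model (Theorem 9). We give a sound and complete algorithm for the latter class, which finds all its maximal members in $O(n^3m)$ time (Theorem 11). Finally, we settle the complexity of invariance in one fixed graph (Theorem 12) and prove that detecting coherent clusters is NP-hard (Theorem 13). The proofs are in the appendices.

## 2 Notation and Definitions

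Bold letters denote sets. A causal graph is a DAG $\mathcal G=(\mathbf V\cup\mathbf U,\mathbf E)$ in which each unobserved vertex $U\in\mathbf U$ has no parents and two observed children. We draw such a vertex as a bidirected edge. In a structural causal model (SCM) compatible with $\mathcal G$, each observed variable is a function of its parents and its own error term. The error terms and the members of $\mathbf U$ are mutually independent, and we call them exogenous. We write $n=|\mathbf V\cup\mathbf U|$ and $m=\max\{n,|\mathbf E|\}$.

A non-empty subset of $\mathbf V$ is *c-connected* if the bidirected edges between its members connect it. The maximal such sets are the *c-components*. A vertex of $\mathbf K$ *reaches* a vertex or set *through* $\mathbf K$ if it has a directed path there whose vertices, except possibly the last, lie in $\mathbf K$. Paths of length zero are allowed.

Identifiability always means identifiability from a positive distribution $p(\mathbf v)$. The *ancestral set* of an effect $p(\mathbf y\mid\mathrm{do}(\mathbf x))$ consists of the vertices that reach $\mathbf Y$ through $\mathbf V\setminus\mathbf X$.

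**Definition 1 (Hedge).** A hedge for $p(\mathbf y\mid \mathrm{do}(\mathbf x))$ is a pair $(\mathbf S,\mathbf F)$ of c-connected sets $\mathbf S\subseteq\mathbf F$ such that $\mathbf S$ lies in the ancestral set, $\mathbf F\cap\mathbf X\ne\emptyset$, and every vertex of $\mathbf F$ reaches $\mathbf S$ through $\mathbf F$.

These are the vertex sets of the two c-forests in the usual definition. To recover the forests, take $\mathbf S$ as the root set and keep, for each other vertex, the first edge of a shortest path to $\mathbf S$ through $\mathbf F$. Every vertex of a hedge is an ancestor of $\mathbf Y$.

**Proposition 2 (Shpitser and Pearl, 2006a; Shpitser, 2023).** An effect is identifiable if and only if it has no hedge. This can be decided in polynomial time.

**Definition 3 (Clustering).** For a non-empty $\mathbf T\subseteq\mathbf V$, let $\mathbf T^+$ be $\mathbf T$ together with the unobserved vertices whose two children are in $\mathbf T$. The clustered graph $\mathcal G'$ is obtained by contracting $\mathbf T^+$ to one observed vertex $T$. We call $\mathbf T$ a cluster if $\mathcal G'$ is acyclic, and we write $\mathbf O=\mathbf V\setminus\mathbf T$.

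A *parent of* $\mathbf T$ is a vertex outside $\mathbf T^+$ with a child in $\mathbf T$. A *child of* $\mathbf T$ is a vertex of $\mathbf O$ with a parent in $\mathbf T$. An unobserved parent has exactly one child in $\mathbf T$, which we call its *port*. For $C\in\mathbf O$, let

$$\mathbf A_C(\mathbf T)=\{V\in\mathbf T: V\text{ reaches }C\text{ through }\mathbf T\}.$$

The set $\mathbf T$ is *plain* if it has no unobserved parents. It is *coherent* if, for each of its children $C$, each of its parents has a child in $\mathbf A_C(\mathbf T)$. A coherent set is a cluster, because a directed cycle in $\mathcal G'$ would lift to one in $\mathcal G$ (Nykänen et al., 2026).

**Definition 4 (Invariance).** A cluster $\mathbf T$ is

- *universally identification invariant* in $\mathcal G$ if every effect $p(\mathbf y\mid\mathrm{do}(\mathbf x))$ with disjoint $\mathbf X,\mathbf Y\subseteq\mathbf O$ is identifiable in both $\mathcal G$ and $\mathcal G'$ or in neither;
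- *model invariant* in $\mathcal G$ if the SCMs compatible with $\mathcal G$ and those compatible with $\mathcal G'$ generate the same families $\big(p(\mathbf o\setminus\mathbf x\mid \mathrm{do}(\mathbf x))\big)_{\mathbf X\subseteq\mathbf O,\,\mathbf x}$.

The first notion is that of Nykänen et al. (2026). In the second, the state spaces of the clustered variables are arbitrary and positivity is not required.

## 3 Lossless Clusters

Tabell et al. (2026) ask for a class of clusters that is invariant, efficiently detectable and broad. We take all clusters whose invariance follows from their edges and from knowing which of their neighbours are confounded with them.

### 3.1 Definition

A parent or child of $\mathbf T$ is *confounded* if it is unobserved or lies in a c-component that meets $\mathbf T$. A c-component that meets both $\mathbf T$ and $\mathbf O$ contains a port. In particular, a plain cluster has no confounded parents or children.

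**Definition 5 (Host).** Let $\mathbf T$ be a cluster in $\mathcal G$. A host of $\mathbf T$ is a causal graph in which $\mathbf T$ is a cluster and which agrees with $\mathcal G$ on the edges incident to $\mathbf T$, on which of their endpoints are observed, and on which parents and children of $\mathbf T$ are confounded.

The rest of a host is arbitrary, and $\mathcal G$ is itself a host.

**Definition 6 (Robust and lossless clusters).** A cluster is *robust* if it is universally identification invariant in every host. It is *lossless* if it is robust and also model invariant in every host.

### 3.2 Graphical Characterization

**Definition 7 (Backbone and centre).** A *backbone* for a child $C$ of $\mathbf T$ is a c-connected set $\mathbf K\subseteq\mathbf A_C(\mathbf T)$ such that

1. every confounded parent of $\mathbf T$ has a child in $\mathbf K$, and
2. if $C$ is confounded, every vertex of $\mathbf K$ reaches $C$ through $\mathbf K$.

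A *centre* of $\mathbf T$ is a vertex of $\mathbf T^+$ that reaches every child of $\mathbf T$ through $\mathbf T^+$.

**Theorem 8.** A cluster $\mathbf T$ is robust if and only if both of the following hold.

- **(A)** For every child $C$ of $\mathbf T$, every observed parent of $\mathbf T$ has a child in $\mathbf A_C(\mathbf T)$.
- **(B)** If $\mathbf T$ has at least two confounded parents, every child of $\mathbf T$ has a backbone.

The three conditions of Nykänen et al. (2026) are special cases. Each assumes coherence, which gives (A). For a plain cluster, (B) is vacuous. The other two conditions require a vertex $T^*\in\mathbf T$ that is a child of all parents of $\mathbf T$. Under c-coherence, a c-connected directed path leads from $T^*$ to a parent of each child, and this path is a backbone. Under c-isolation no child is confounded, so $\{T^*\}$ is a backbone whenever $T^*$ is a port.

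**Theorem 9.** A cluster is lossless if and only if it is coherent, has a centre and satisfies (B).

Every port of a coherent cluster is a centre. Hence all non-plain clusters certified by the three conditions are lossless. So are plain transit clusters, in which any emitter is a centre. Lossless clusters also preserve more than the definition asks for.

**Corollary 10.** Clustering a lossless cluster preserves all d-separations and d-connections among $\mathbf O$. It also preserves the identifiability and nonidentifiability of every conditional effect $p(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)$ with $\mathbf X,\mathbf Y,\mathbf W\subseteq\mathbf O$.

### 3.3 Algorithm for Detecting Lossless Clusters

As in Tabell et al. (2026), the input includes a restriction set $\mathbf R\subseteq\mathbf V$ of vertices that may be clustered and a minimum size $\lambda\ge1$. The idea is to cover the lossless clusters by at most $3n$ families, each of which is closed under unions. A family is indexed by an *anchor* $\alpha$, and its members contain a *base* $\mathbf Z_\alpha$.

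For $Q\in\mathbf V$, let $\boldsymbol\Delta_Q$ be its c-component in $\mathcal G$. For $Q\in\mathbf T$ and $C\in\mathbf V\setminus\mathbf T$, let $\mathbf K^Q_C(\mathbf T)$ be the union of all c-connected sets $\mathbf K$ such that

- $Q\in\mathbf K\subseteq\mathbf A_C(\mathbf T)$, and
- if $C\in\boldsymbol\Delta_Q$, every vertex of $\mathbf K$ reaches $C$ through $\mathbf K$.

This union is either empty or itself such a set. The anchors are of three types.

| Type | Anchor | Base $\mathbf Z_\alpha$ | $C$ is *reached* in $\mathbf T$ if | $P$ is *linked* to $C$ in $\mathbf T$ if |
|---|---|---|---|---|
| 1 | $Z\in\mathbf V\cup\mathbf U$ | $\{Z\}$ if $Z\in\mathbf V$, otherwise its two children | $\mathbf Z_\alpha\cap\mathbf A_C(\mathbf T)\neq\emptyset$ | $P\in\mathbf V$ and $P$ has a child in $\mathbf A_C(\mathbf T)$ |
| 2 | edge $U\to Q$, $U\in\mathbf U$ | $\{Q\}$ | $Q\in\mathbf A_C(\mathbf T)$ | $P\in\{U\}\cup(\mathbf V\setminus\boldsymbol\Delta_Q)$ and $P$ has a child in $\mathbf A_C(\mathbf T)$ |
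| 3 | $Q\in\mathbf V$ | $\{Q\}$ | $\mathbf K^Q_C(\mathbf T)\ne\emptyset$ | $P$ has a child in $\mathbf K^Q_C(\mathbf T)$, or $P\in\mathbf V\setminus\boldsymbol\Delta_Q$ and $P$ has a child in $\mathbf A_C(\mathbf T)$ |

There are $n+2|\mathbf U|+|\mathbf V|\le 3n$ anchors. A set $\mathbf T\supseteq \mathbf Z_\alpha$ *fits* $\alpha$ if all its children are reached and each of its parents is linked to each of its children.

**Algorithm 1.** Peel finds the largest subset of $\mathbf R$ that fits an anchor. The call List$(\emptyset,\mathbf R)$ lists the lossless clusters.

```
 1  function Peel(α, R)
 2      T ← R
 3      while Z_α ⊆ T do
 4          if some child C of T is not reached then
 5              delete from T one parent of C
 6          else if some parent P of T is not linked to some child of T then
 7              delete from T one child of P
 8          else return T
 9      return ∅

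10  function List(I, J)
11      if no anchor α has I ⊆ Peel(α, J) and |Peel(α, J)| ≥ λ then return
12      if I = J then output I and return
13      choose V ∈ J \ I
14      List(I ∪ {V}, J);  List(I, J \ {V})
```

**Theorem 11.** For every causal graph $\mathcal G$, restriction set $\mathbf R$ and $\lambda\geq 1$, the following hold.

1. Every non-empty set Peel$(\alpha,\mathbf R)$ is lossless, and every lossless cluster in $\mathbf R$ is contained in one of these sets. Hence $\mathbf R$ contains at most $3n$ maximal lossless clusters. All of them, and in particular a largest one, are found in $O(n^3m)$ time.
2. List$(\emptyset,\mathbf R)$ outputs exactly the lossless clusters in $\mathbf R$ of size at least $\lambda$, each once, with delay $O(n^4m)$ and polynomial space.

### 3.4 Limits of Efficient Clustering

Definition 6 asks for invariance in every host, and for invariance of the model. Dropping either requirement makes the problem hard.

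**Theorem 12.** Deciding whether a cluster is universally identification invariant in a given graph is coNP-complete, even for a model invariant conduit with two vertices. For arbitrary clusters it can be decided in $2^d n^{O(1)}$ time, where $d$ is the size of the largest c-component of $\mathcal G'$. Under the exponential time hypothesis it cannot be decided in $2^{o(d)}n^{O(1)}$ time.

The upper bound comes from an exact criterion for a fixed graph (Proposition 17 in Appendix D), which does not assume coherence.

**Theorem 13.** It is NP-hard to decide whether a restriction set contains a coherent cluster with at least two vertices. The same holds with "robust" or "universally identification invariant" in place of "coherent".

Unless P = NP, none of these three classes can therefore be listed in time polynomial in the size of the input and output. Theorem 11 also has a limit: it optimizes one clustering step, but not a whole partition.

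**Proposition 14.** It is NP-hard to partition a restriction set into the fewest lossless clusters.

## 4 Demonstrations

The following examples are worked by hand.

### 4.1 Comparison with Earlier Classes

Consider the graph with edges $P\to T_i\to C$ for $0\le i\le k$ and $P_i\to T_i$ for $1\le i\le k$. Let $\mathbf R=\{T_1,\dots,T_k\}$. All $2^k-1$ non-empty subsets of $\mathbf R$ are lossless. No subset with two or more vertices is a transit cluster, because its members have different parents. Nor is it a conduit, because any set generated by the sibling construction of Tabell et al. (2026) that contains two of the $T_i$ also contains $T_0$.

Next, let $\mathbf T$ be a chain $T_1\leftrightarrow\cdots\leftrightarrow T_k$ with $k\geq2$ whose other incident edges are $T_i\to C$ and $B_i\leftrightarrow T_i$. It satisfies none of the three conditions of Nykänen et al. (2026). It is lossless, as it is its own backbone.

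In the other direction, a plain conduit may lack a centre. An example is $\{T_1,T_2\}$ in $C_1\leftarrow T_1\to C_2\leftarrow T_2\to C_3$. This cluster is robust, but clustering it loses the independence of $C_1$ and $C_3$.

### 4.2 The Insurance Claim Costs Model

In the insurance graph of Tabell et al. (2026, Section 4.3), the restriction set has 15 vertices, and a conduit of 13 mediators is clustered. Add Mileage to that conduit. The resulting set is plain, each of its three parents has a directed path through it to Accident Severity, and Accident Severity is a centre. The set is therefore lossless. It has the largest possible size, since adding the last vertex, Age, creates a cycle.

This set is not a conduit. It is not closed under observed ancestors. The only iterative parental sibling set that has Mileage as a descendant is $\{\text{Mileage}\}$, whose descendants omit Senior Training.

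## 5 Conclusion

We characterized the clusters that preserve identifiability in every surrounding graph, and those that also preserve the causal model. The second class has linearly many maximal members and can be searched completely in polynomial time per cluster. Its two natural enlargements are computationally hard. We have not studied empirical running times, approximation of the optimal partition, or identification from several data sources.

## Appendix A. Proof of Theorem 8

For an effect on $\mathbf O$, let $\mathbf D$ and $\mathbf D'$ be its ancestral sets in $\mathcal G$ and $\mathcal G'$. Contraction maps $\mathbf D$ into $\mathbf D'$ and hedges to hedges. As is already known (Anand et al., 2023), invariance can thus fail only through an effect that has a hedge in $\mathcal G'$ and none in $\mathcal G$.

*Sufficiency.* Conditions (A) and (B) are the same in every host, so it suffices to treat $\mathcal G$. Following the strategy of Nykänen et al. (2026), we lift a hedge $(\mathbf S',\mathbf F')$ from $\mathcal G'$ to $\mathcal G$.

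By (A), any segment $P\to T\to C$ with $P$ observed can be replaced by a path through $\mathbf T$. Hence $\mathbf D\cap\mathbf O=\mathbf D'\cap\mathbf O$. If $T\notin\mathbf F'$, the pair is already a hedge in $\mathcal G$.

Let $T\in\mathbf F'$. As $|\mathbf F'|\ge2$, the cluster has an unobserved parent. All its parents and children in $\mathbf F'$ are confounded.

Suppose that $\mathbf T$ has only one confounded parent. Then $T$ has one bidirected edge and no parent in $\mathbf F'$. Deleting $T$ therefore cuts no bidirected path between other vertices and no directed path from another vertex of $\mathbf F'$. In particular, $\mathbf S'\neq\{T\}$, and $(\mathbf S'\setminus\{T\},\mathbf F'\setminus\{T\})$ is a hedge in $\mathcal G$.

Otherwise every child has a backbone. There are two cases.

- If $T\in\mathbf S'$, then $\mathbf T$ has a child $C\in\mathbf D$. Let $\mathbf K$ be a backbone for $C$, so that $\mathbf K\subseteq\mathbf A_C(\mathbf T)\subseteq\mathbf D$. Put $\mathbf S=(\mathbf S'\setminus\{T\})\cup\mathbf K$.
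- If $T\notin\mathbf S'$, let $C$ follow $T$ on a directed path to $\mathbf S'$ through $\mathbf F'$. Let $\mathbf K$ be a backbone for $C$ and put $\mathbf S=\mathbf S'$. Since $C$ is confounded, every vertex of $\mathbf K$ reaches $C$ through $\mathbf K$. The rest of the path avoids $T$.

Put $\mathbf F=(\mathbf F'\setminus\{T\})\cup\mathbf K$. In both cases $\mathbf S\subseteq\mathbf D$, and every vertex of $\mathbf K$ reaches $\mathbf S$ through $\mathbf F$. The set $\mathbf K$ is c-connected and contains all ports, so $\mathbf S$ and $\mathbf F$ are c-connected. A directed path in $\mathbf F'$ that enters $T$ does so from a confounded parent, which has a child in $\mathbf K$. Thus every vertex of $\mathbf F$ reaches $\mathbf S$ through $\mathbf F$, and $(\mathbf S,\mathbf F)$ is a hedge.

*Necessity.* We first build a host $\mathcal H_0$. Keep $\mathbf T^+$, the parents and children of $\mathbf T$, and the edges incident to $\mathbf T$. Give each unobserved parent $U$ a new observed second child $B_U$. Add an observed vertex $W$, joined by bidirected edges to every $B_U$ and to every observed parent or child that is confounded in $\mathcal G$. The confounded parents and children are then the same as in $\mathcal G$. The vertex $W$, the vertices $B_U$ and the children of $\mathbf T$ are sinks.

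Suppose that (A) fails for a parent $P$ and a child $C$. Add a vertex $X$ with $X\to P$ and $X\leftrightarrow P$. In this host $X$ is not an ancestor of $C$, so $p(c\mid\mathrm{do}(x))$ has no hedge. After clustering it has the hedge $(\{P\},\{P,X\})$.

Suppose that (B) fails, and let $C$ be a child without a backbone. Fix an unobserved parent $U_0$, let $Q$ be its port, and write $B=B_{U_0}$. Let $\mathbf K$ be the union of all c-connected subsets of $\mathbf A_C(\mathbf T)$ that contain $Q$ and satisfy condition 2 of Definition 7.

Some confounded parent $P\ne U_0$ has no child in $\mathbf K$. If $\mathbf K$ is empty, this holds because there are two confounded parents. If it is not, this holds because $\mathbf K$ would otherwise be a backbone.

If $P$ is unobserved, put $N=B_P$. If $P$ is observed, put $N=P$ and add the edge $N\leftrightarrow B$. Complete the construction as follows.

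1. If $C$ is not confounded, add $N\to B$ when $P$ is unobserved. After clustering, the effect of $N$ on $\{B,C\}$ has the hedge $(\{B,T\},\{N,B,T\})$.
2. If $C$ is confounded, add a vertex $Y$ and the edges $C\to Y$, $B\to C$, $B\leftrightarrow C$ and $N\leftrightarrow Y$. Also add $N\to C$ when $P$ is unobserved. After clustering, the effect of $C$ on $Y$ has the hedge $(\{Y\},\{Y,N,T,B,C\})$.

The result is a host. Suppose that the stated effect has a hedge $(\mathbf S,\mathbf F)$ in it before clustering. In case 1, $N\in\mathbf F\setminus \mathbf S$. In case 2, $\mathbf S=\{Y\}$ and $C\in\mathbf F$, and $N\in\mathbf F$ because $N$ is the only bidirected neighbour of $Y$.

The vertex $W$, the remaining vertices $B_U$ and the children other than $C$ are not ancestors of the response, so they are not in $\mathbf F$. Observed parents other than $N$ have no bidirected neighbour except possibly $W$, and in case 1 the vertex $C$ has none. Hence $\mathbf F\setminus\mathbf T$ lies in $\{N,B\}$ in case 1 and in $\{N,B,C,Y\}$ in case 2.

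Every directed path from $\mathbf T$ to the response leaves $\mathbf T$ at $C$. Thus $\mathbf F\cap\mathbf T\subseteq\mathbf A_C(\mathbf T)$, and in case 2 every vertex of $\mathbf F\cap\mathbf T$ reaches $C$ through $\mathbf F\cap\mathbf T$.

We claim that $\mathbf F\cap\mathbf T$ is c-connected and contains both $Q$ and a child of $P$.

- Let $P$ be observed. Then $P=N\in\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$, and this child lies in $\mathbf T$. The only bidirected edge that can join $\mathbf F\cap\mathbf T$ to the rest of $\mathbf F$ is $Q\leftrightarrow B$. The claim follows.
- Let $P$ be unobserved, with port $Q_P$. The only such edges are $Q\leftrightarrow B$ and $Q_P\leftrightarrow N$. In case 1, $\mathbf F$ contains $B$, the only child of $N$. A bidirected path in $\mathbf F$ from $N$ to $B$ (case 1) or from $N$ to $C$ (case 2) must cross $\mathbf T$ from $Q_P$ to $Q$. Every other vertex of $\mathbf F\cap\mathbf T$ is connected within that set to $Q$ or $Q_P$. The claim follows.

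Therefore $\mathbf F\cap\mathbf T\subseteq\mathbf K$, and $P$ has a child in $\mathbf K$. This contradiction shows that the effect is identifiable before clustering, so $\mathbf T$ is not robust. ∎

## Appendix B. Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** Coherence implies (A). By Theorem 8, it suffices to show that $\mathbf T$ is model invariant in every host if and only if it is coherent and has a centre. This is an instance of the theory of marginal DAGs (Evans, 2016; Ansanelli et al., 2024), and we give a direct proof.

*Sufficiency.* An SCM for a host yields one for its clustered graph by treating $\mathbf T$ as a vector. Conversely, consider an SCM for the clustered graph in which $T=f(\mathbf P,\varepsilon)$, where $\mathbf P$ is the set of parents of $\mathbf T$.

Assign $\varepsilon$ to the centre: as its error term if the centre is observed, and as its value otherwise. Let each vertex of $\mathbf T$ equal the tuple of its parents' values and its error term. By coherence and the choice of the centre, each child of $\mathbf T$ can read $\mathbf P$ and $\varepsilon$ from its parents in $\mathbf T$. It then computes $f(\mathbf P,\varepsilon)$ and applies its original equation. By induction along a topological order, the two models assign the same values to $\mathbf O$ under every intervention on $\mathbf O$.

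*Necessity.* We use the host $\mathcal H_0$ of Appendix A. Suppose that a parent $P$ has no child in $\mathbf A_C(\mathbf T)$ for some child $C$. If $P$ is observed, the clustered graph allows $C=T=P$, whereas $P$ has no effect on $C$ in $\mathcal H_0$. If $P$ is unobserved, the clustered graph allows $C=T=P=B_P$ to be a fair bit. In $\mathcal H_0$, the variables $C$ and $B_P$ share no exogenous ancestor and are independent.

Suppose that there is no centre. Then there are at least two children, and the clustered graph allows all of them to copy one fair bit $T$. In $\mathcal H_0$, intervene on all observed parents of $\mathbf T$. Now no exogenous variable affects every child, since it would yield a centre.

We finish with a common ancestor argument (cf. Steudel and Ay, 2015). Assume that the children are almost surely equal, and resample the exogenous variables one at a time. Each step leaves some child unchanged, so it almost surely leaves the common value unchanged. The common value thus equals an independent copy of itself and is constant. It cannot be a fair bit. ∎

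**Proof of Corollary 10.** The edges that $T$ contributes to the latent projection of $\mathcal G'$ on $\mathbf O$ come from paths of the forms $P\to T\to C$, $B\leftarrow U\to T\to C$ and $C_1\leftarrow T\to C_2$. Coherence supplies the first two kinds of edge in the projection of $\mathcal G$, and the centre supplies the third. Conversely, every edge in the projection of $\mathcal G$ survives contraction. The two projections are therefore equal.

Projection preserves d-separation among $\mathbf O$. It also commutes with deleting the edges into, or the directed edges out of, vertices of $\mathbf O$. Hence rule 2 of do-calculus applies to the same expressions on $\mathbf O$ in both graphs.

Shpitser and Pearl (2006b) show that $p(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)$ is identifiable if and only if $p(\mathbf y,\mathbf w\setminus\mathbf z\mid\mathrm{do}(\mathbf x,\mathbf z))$ is. Here $\mathbf Z$ is the unique maximal subset of $\mathbf W$ that rule 2 turns into interventions. This set is the same in both graphs, and robustness completes the proof. ∎

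## Appendix C. Proof of Theorem 11

**Lemma 15.** A set is a lossless cluster if and only if it fits some anchor.

*Proof.* A non-empty set without children is lossless by Theorem 9, and it fits the type 3 anchor of any of its members. Assume from now on that $\mathbf T$ has a child.

Suppose that $\mathbf T$ fits an anchor. Then it is coherent, and $Z$ or $Q$ is a centre. It remains to check (B).

- For type 1, $\mathbf T$ is plain.
- For type 2, the only possible unobserved parent is $U$. Any confounded observed parent would then lie in $\boldsymbol\Delta_Q$, and such a parent is never linked. There is thus at most one confounded parent.
- For type 3, all ports lie in $\mathbf K_C^Q(\mathbf T)\subseteq\boldsymbol\Delta_Q$. The confounded observed parents and children are therefore exactly those in $\boldsymbol\Delta_Q$, and $\mathbf K_C^Q(\mathbf T)$ is a backbone for each child $C$.

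Conversely, suppose that $\mathbf T$ is lossless. If it is plain, it fits the type 1 anchor of a centre. If it has exactly one confounded parent, that parent is an unobserved $U$ with a port $Q$, and $\mathbf T$ fits the anchor $U\to Q$.

In the remaining case, let $Q$ be any port. A backbone contains all ports, so they lie in $\boldsymbol\Delta_Q$. The confounded observed parents and children are again exactly those in $\boldsymbol\Delta_Q$. Each backbone for $C$ is then contained in $\mathbf K^Q_C(\mathbf T)$, and $\mathbf T$ fits the type 3 anchor $Q$. ∎

The next lemma is the reason why deletions never have to be undone.

**Lemma 16.** Suppose that $\mathbf T_*$ fits $\alpha$, that $\mathbf T_*\subseteq\mathbf T\subseteq\mathbf V$, and that $C\in\mathbf V\setminus\mathbf T$.

1. If $C$ is a child of $\mathbf T_*$, then $C$ is reached in $\mathbf T$.
2. If $C$ is reached in $\mathbf T$, then every common parent of $\mathbf T_*$ and $\mathbf T$ is linked to $C$ in $\mathbf T$.

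*Proof.* Part 1 holds because $\mathbf A_C(\cdot)$ and $\mathbf K_C^Q(\cdot)$ are monotone under inclusion.

For part 2, choose a directed path from the base to $C$ through $\mathbf T$. If $\alpha$ has type 3 and $C\in\boldsymbol\Delta_Q$, choose it through $\mathbf K_C^Q(\mathbf T)$. The path starts in $\mathbf T_*$, so its first vertex $C_*$ outside $\mathbf T_*$ is a child of $\mathbf T_*$. The remainder of the path shows that

$$\mathbf A_{C_*}(\mathbf T_*)\subseteq\mathbf A_C(\mathbf T).$$

For type 3, we also have

$$\mathbf K^Q_{C_*}(\mathbf T_*)\subseteq\mathbf K^Q_C(\mathbf T).$$

To see this, note that both sets contain $Q$. Their union is therefore c-connected, and it lies in $\mathbf A_C(\mathbf T)$. If $C\notin\boldsymbol\Delta_Q$, this proves the inclusion. If $C\in\boldsymbol\Delta_Q$, then $C_*\in\mathbf K^Q_C(\mathbf T)\cup\{C\}\subseteq\boldsymbol\Delta_Q$. Every vertex of $\mathbf K^Q_{C_*}(\mathbf T_*)$ then reaches $C_*$ through that set, and hence reaches $C$ through the union. The inclusion follows again.

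Every parent of $\mathbf T_*$ is linked to $C_*$ in $\mathbf T_*$. The two inclusions carry this link over to $C$ in $\mathbf T$. ∎

**Proof of Theorem 11.**

*Soundness.* A set returned on line 8 fits $\alpha$. It is lossless by Lemma 15.

*Completeness.* Let $\mathbf T_*\subseteq\mathbf R$ be lossless, and let $\alpha$ be an anchor that it fits. We show that Peel$(\alpha,\mathbf R)$ maintains $\mathbf T_*\subseteq\mathbf T$. If line 5 deleted a vertex of $\mathbf T_*$, then $C$ would be a child of $\mathbf T_*$, contradicting part 1 of Lemma 16. On line 7 all children of $\mathbf T$ are reached. If that line deleted a vertex of $\mathbf T_*$, then $P$ would be a common parent of $\mathbf T_*$ and $\mathbf T$, contradicting part 2. Hence the base is never deleted, and the returned set contains $\mathbf T_*$.

*Complexity.* A run of Peel makes at most $n$ deletions. After each one, computing $\mathbf A_C(\mathbf T)$ and checking all parents takes $O(m)$ time per child $C$.

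To update $\mathbf K_C^Q(\mathbf T)$, start from $\mathbf A_C(\mathbf T)$, intersected with the previous value if there is one. In each pass, keep only the vertices that are c-connected to $Q$ within the current set. If $C\in\boldsymbol\Delta_Q$, then keep only those that reach $C$ through the current set. This is the alternating pruning of Tian and Pearl (2002). It never removes a vertex of $\mathbf K^Q_C(\mathbf T)$, and it stabilizes at that set.

A pass costs $O(m)$, and every pass except the last one of an update shrinks the set. Each $C$ therefore needs $O(n)$ passes over the whole run. One run costs $O(n^2m)$, and all anchors together cost $O(n^3m)$.

*Listing.* By the above, the test on line 11 is passed exactly when some lossless $\mathbf T$ satisfies $\mathbf I\subseteq\mathbf T\subseteq\mathbf J$ and $|\mathbf T|\ge\lambda$. Line 14 splits these sets into two disjoint classes, as in standard backtracking (Read and Tarjan, 1975). The recursion has depth at most $n$, and every call that passes the test leads to an output. Thus $O(n)$ tests occur before the first output, between consecutive outputs and after the last. ∎

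## Appendix D. Proof of Theorem 12

Fix a cluster $\mathbf T$. Call $\mathbf D\subseteq\mathbf V$ *closed* if, in $\mathcal G$,

- (i) every vertex of $\mathbf T$ with a child in $\mathbf D$ belongs to $\mathbf D$, and
- (ii) $\mathbf F\subseteq\mathbf D$ whenever $\mathbf S\subseteq\mathbf F$ are c-connected, $\mathbf S\subseteq\mathbf D$, and every vertex of $\mathbf F$ reaches $\mathbf S$ through $\mathbf F$.

For a non-empty $\mathbf Y\subseteq\mathbf O$, let $\mathbf D(\mathbf Y)$ be its smallest closed superset. It is obtained in polynomial time by applying the two rules repeatedly. In (ii) it suffices to let $\mathbf S$ be a maximal c-connected subset of the current set and to find the largest $\mathbf F$ by alternating pruning. Every vertex added reaches $\mathbf Y$ through $\mathbf D(\mathbf Y)$.

Let $\mathbf X(\mathbf Y)$ be the set of observed parents of $\mathbf D(\mathbf Y)$. It lies in $\mathbf O$ by (i). A *test effect* is the effect of $\mathbf X(\mathbf Y)\cup\{X\}$ on $\mathbf Y$, where

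- $\mathbf Y\subseteq\mathbf O$ is non-empty and consists of a subset of one c-component of $\mathcal G'$ together with at most one child of $\mathbf T$, and
- $X\in\mathbf O\setminus\mathbf D(\mathbf Y)$.

**Proposition 17.** The cluster $\mathbf T$ is universally identification invariant in $\mathcal G$ if and only if every test effect is identifiable in $\mathcal G'$.

*Proof.* The ancestral set of a test effect in $\mathcal G$ is $\mathbf D(\mathbf Y)$. By (ii), the effect has no hedge in $\mathcal G$. This proves necessity.

For sufficiency, suppose that the effect of $\mathbf X_0$ on $\mathbf Y_0$ is identifiable in $\mathcal G$ and has a hedge $(\mathbf S',\mathbf F')$ in $\mathcal G'$. Let $\mathbf D_0$ be its ancestral set in $\mathcal G$. All observed parents of $\mathbf D_0$ lie in $\mathbf X_0$, so (i) holds for $\mathbf D_0$. A set $\mathbf F$ violating (ii) would contain such a parent and form a hedge. Hence $\mathbf D_0$ is closed.

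From each vertex of $\mathbf S'\setminus\mathbf D_0$, including $T$ if $T\in\mathbf S'$, follow a directed path in $\mathcal G'$ to $\mathbf Y_0$ that avoids $\mathbf X_0$. Stop at its first vertex in $\mathbf D_0\cap\mathbf O$. The preceding vertex must be $T$, since a vertex of $\mathbf O\setminus\mathbf X_0$ with a child in $\mathbf D_0$ belongs to $\mathbf D_0$. We may therefore let all these paths end with the same edge $T\to C$, where $C\in\mathbf D_0$.

Put $\mathbf Y=(\mathbf S'\cap\mathbf D_0)\cup\{C\}$, omitting $C$ if there are no such paths. Choose $X\in\mathbf F'\cap\mathbf X_0$. Then $\mathbf D(\mathbf Y)\subseteq\mathbf D_0$, so $X\notin\mathbf D(\mathbf Y)$ and $\mathbf X(\mathbf Y)\cup\{X\}\subseteq\mathbf D_0\cup\mathbf X_0$. The chosen paths avoid $\mathbf D_0\cup\mathbf X_0$ until they end in $\mathbf Y$. Thus $\mathbf S'$ lies in the ancestral set of this test effect in $\mathcal G'$, and $(\mathbf S',\mathbf F')$ is a hedge for it. ∎

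There are $O(2^dn^3)$ test effects, which gives the upper bound. The problem is in coNP, because an effect that violates invariance can be checked by Proposition 2.

*Hardness.* We adapt the reduction from 3-SAT to paths with forbidden pairs (Gabow et al., 1976). Take a formula with variables $\xi_1,\dots,\xi_r$ and $s$ clauses. The observed vertices are $X,T_1,T_2,C,J_0,\dots,J_s$, two vertices $P_i,N_i$ for each variable, and a vertex $L_{jk}$ for the $k$th literal of clause $j$.

The directed edges are $X\to T_1\to T_2\to C$ and $X\to N_i$ for all $i$. In addition, $P_i\to L_{jk}$ when that literal is $\xi_i$, and $N_i\to L_{jk}$ when it is $\neg\xi_i$. The bidirected edges are

$$T_2\leftrightarrow J_0,\qquad J_{j-1}\leftrightarrow L_{jk}\leftrightarrow J_j,\qquad J_s\leftrightarrow X,\qquad J_0\leftrightarrow P_i\leftrightarrow N_i .$$

The set $\mathbf T=\{T_1,T_2\}$ is coherent and has the centre $T_2$, so it is model invariant by Appendix B. It consists of the descendants of $T_1$ that are ancestors of $T_2$, so it is a conduit.

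Suppose that the formula is satisfiable. Let $\mathbf Y$ consist of $C$, all $J_j$, and one true literal $L_{jk}$ from each clause. In $\mathcal G'$, the sets $\mathbf S'=(\mathbf Y\setminus\{C\})\cup\{T\}$ and $\mathbf S'\cup\{X\}$ form a hedge for the effect of $X$ on $\mathbf Y$.

A hedge for this effect in $\mathcal G$ would contain a child of $X$. As $T_1$ has no bidirected edge, this child is some $N_i$. The hedge then contains $P_i$, the only bidirected neighbour of $N_i$. Both are ancestors of $\mathbf Y$, so $\mathbf Y$ contains occurrences of both $\xi_i$ and $\neg\xi_i$. This is impossible, and invariance fails.

Suppose that the formula is unsatisfiable, and let $(\mathbf S',\mathbf F')$ be a hedge in $\mathcal G'$ for any effect on $\mathbf O$. Rename $T$ as $T_2$. By coherence, $\mathbf S'$ then lies in the ancestral set in $\mathcal G$. Every edge of $\mathcal G'$ except $X\to T$ becomes an edge of $\mathcal G$. We thus obtain a hedge in $\mathcal G$ unless both $X$ and $T$ lie in $\mathbf F'$.

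In that case $\mathbf F'$ contains a bidirected path from $T$ to $X$. It therefore contains $J_0$ and a literal from every clause. These literals are sinks, so they lie in $\mathbf S'$. By unsatisfiability, two of them are $\xi_i$ and $\neg\xi_i$ for some $i$. Add $P_i$ and $N_i$ to $\mathbf F'$. The set stays c-connected, both vertices have a child in $\mathbf S'$, and $X\to N_i$ replaces the missing edge. This gives a hedge in $\mathcal G$, so invariance holds.

Finally, $d=O(r+s)$. Under the exponential time hypothesis, 3-SAT has no $2^{o(r+s)}$ algorithm (Impagliazzo et al., 2001), which gives the lower bound. ∎

## Appendix E. Proofs of Theorem 13 and Proposition 14

Both reductions use a graph with three layers: *rows*, the restriction set $\mathbf R$, and *columns*. Each member of $\mathbf R$ has a non-empty set $A$ of rows as its parents and a non-empty set $B$ of columns as its children. We identify it with the rectangle $A\times B$. Every non-empty $\mathbf T\subseteq\mathbf R$ is a plain cluster. It is coherent exactly when the union of its rectangles is a rectangle.

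**Proof of Theorem 13.** Take a formula with variables $\xi_1,\dots,\xi_r$ and $s\geq1$ clauses. Use the rows $a,p_1,\dots,p_r$ and the columns $c_1,\dots,c_r,d_0,\dots,d_s$. The *basic* rectangles are

$$\rho_i^+=\{a,p_i\}\times\big(\{d_0\}\cup\{d_j:\xi_i\text{ occurs in clause }j\}\big),$$

$$\rho_i^-=\{a\}\times\big(\{d_0,c_i\}\cup\{d_j:\neg\xi_i\text{ occurs in clause }j\}\big),$$

together with $\{p_i\}\times\{d_1,\dots,d_s\}$ and $\{p_i\}\times\{c_k\}$ for $k\ne i$. Call a family of basic rectangles *good* if its union is a rectangle with $d_0,\dots,d_s$ among its columns.

A good family exists if and only if the formula is satisfiable. Given a satisfying assignment, take $\rho_i^+$ and $\{p_i\}\times\{d_1,\dots,d_s\}$ for each true $\xi_i$. Take $\rho_k^-$ for each false $\xi_k$, and $\{p_i\}\times\{c_k\}$ for each such pair. This family is good.

Conversely, a good family has the column $d_0$ and hence the row $a$. Each cell $(a,d_j)$ with $j\ge1$ is then covered by the rectangle of a literal in clause $j$. The family cannot contain both $\rho_i^+$ and $\rho_i^-$, because no rectangle covers $(p_i,c_i)$. The chosen literals therefore extend to a satisfying assignment.

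We next exclude all other coherent sets. Number the basic rectangles $A_t\times B_t$ for $t\in[\ell]=\{1,\dots,\ell\}$, where $\ell\ge3$. Add rows $e_1,\dots,e_\ell$ and columns $f_1,\dots,f_\ell$. For $I\subseteq[\ell]$, put

$$\rho(t,I)=\big(A_t\cup\{e_u:u\in I\}\big)\times\big(B_t\cup\{f_u:u\notin I\}\big).$$

Let $\mathbf R$ consist of the two copies $\rho(t,\{t\})$ and $\rho(t,[\ell]\setminus\{t\})$ for each $t$, and of

$$\kappa=\{e_1,\dots,e_\ell\}\times\{f_1,\dots,f_\ell,d_0,\dots,d_s\}.$$

Given a good family, take $\kappa$ and both copies of each member. The two copies have complementary index sets, so they cover all cells that pair an old row or column of that member with a new one. The rectangle $\kappa$ covers all pairs of a new row and a new column. This set is therefore coherent.

Conversely, let $\mathbf T\subseteq\mathbf R$ be coherent with $|\mathbf T|\ge2$. The $2\ell$ index sets are distinct. Any two copies thus contribute a row $e_u$ and a column $f_u$ with the same index, and only $\kappa$ covers $(e_u,f_u)$. Hence $\mathbf T$ contains $\kappa$ and at least one copy. Restricting to the old rows and columns gives a good family. This proves the claim for coherence.

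For the other two properties, give every row $P$ a new parent $X_P$ with $X_P\leftrightarrow P$. A coherent $\mathbf T\subseteq\mathbf R$ is still plain, so it is robust by Theorem 8. If $\mathbf T$ is not coherent, it leaves a cell $(P,C)$ uncovered, where $P$ is one of its parents and $C$ one of its children. The only possible hedge for the effect of $\{X_P\}\cup(\mathbf R\setminus\mathbf T)$ on $C$ is $(\{P\},\{P,X_P\})$. The vertex $P$ lies in the ancestral set in $\mathcal G'$ but not in $\mathcal G$, so invariance fails. The three properties thus coincide on subsets of $\mathbf R$. ∎

**Proof of Proposition 14.** We reduce from exact cover by 3-sets (Garey and Johnson, 1979). Given triples $B_i\subseteq\{c_1,\dots,c_{3k}\}$, let $\mathbf R$ consist of

$$w_j=\{q\}\times\{c_j\}\ \ (1\le j\le 3k),\qquad h_i=\{p\}\times B_i,\qquad h_0=\{p\}\times\{c_0,\dots,c_{3k}\}.$$

A lossless cluster containing $h_0$ contains no $w_j$, because the cell $(q,c_0)$ cannot be covered. The centre of any other lossless cluster has at most three columns. Such a cluster contains at most three of the $w_j$, and it contains three only if their columns form some $B_i$. A partition into at most $k+1$ lossless clusters therefore yields an exact cover.

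Conversely, given an exact cover, group each chosen $h_i$ with its three $w_j$, and group all remaining $h_i$ with $h_0$. These $k+1$ clusters are lossless by Theorem 9. ∎
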